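# A sharp cooling threshold for a safeguarded simple model trust region algorithm with Metropolis acceptance

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study the adaptive simple model trust region algorithm of Yang, Wang, Wei, Gao and Cao, with the curvature quotient in its radius kept between two positive bounds. Their global convergence theorem uses a Lipschitz gradient and a truncated Metropolis test that eventually rejects every uphill step. We also allow the untruncated test, under which uphill steps may be accepted infinitely often. Let $\tau$ be the acceptance level and let $0<\mu<1$. With the untruncated test and temperatures $C/\ln(k+1)$, the gradients tend to zero almost surely for every lower bounded objective with $\mu$-Hölder gradient if and only if $C\le\tau(1+\mu)/(1-\mu)$. For a Lipschitz gradient, a sufficiently small problem-dependent constant temperature already suffices. In both cases we bound the expected number of iterations, over the whole run, at which the gradient norm is at least $\varepsilon$.

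**Keywords:** trust region method; Metropolis criterion; cooling schedule; Hölder gradient; almost sure convergence

**Mathematics Subject Classification:** 90C30, 65K05, 60G42

## 1. Introduction

This paper concerns the minimization problem

$$\min_{x\in\mathbb R^n} f(x),\tag{1.1}$$

where $f$ is continuously differentiable. Write $g=\nabla f$, $f_k=f(x_k)$ and $g_k=g(x_k)$. A simple model trust region method obtains its trial step $s_k$ from

$$\min\ g_k^Ts+\tfrac12\gamma_k\|s\|^2\quad\text{s.t.}\quad\|s\|\le\Delta_k,\tag{1.2}$$

where $\gamma_k>0$ is a scalar. The step is judged by the ratio

$$r_k=\frac{f_k-f(x_k+s_k)}{\mathrm{pred}_k},\qquad \mathrm{pred}_k=-g_k^Ts_k-\tfrac12\gamma_k\|s_k\|^2.\tag{1.3}$$

Zhou et al. [2] derived choices of $\gamma_k$ from weak secant equations. Rezaee and Babaie-Kafaki [3] introduced a radius proportional to $\|g_k\|$ and to a Barzilai–Borwein quotient. Li et al. [4] used a modified Metropolis criterion to accept some poor steps at random, and another annealing-based trust region method appears in [5].

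Yang et al. [1] combined three-point weak secant equations, the radius of [3] and the criterion of [4] in their ASMTR algorithm. It accepts a step when

$$r_k>\tau+T_k\ln l_k,\tag{1.4}$$

where $l_k$ is uniform on $(e^{-v},e^{-1/v})$, $1<v<\infty$, and the temperature $T_k$ decreases geometrically. Their main result [1, Theorem 1] is that $g_k\to0$ for a twice continuously differentiable objective with a Lipschitz gradient and a bounded level set.

Since $\ln l_k>-v$, this algorithm is monotone once $T_k\le\tau/v$, and the analysis in [1] concerns only the monotone phase. The classical Metropolis test corresponds to $v=\infty$. It accepts every step with positive probability, so that argument no longer applies. We ask how slowly one can then cool without losing convergence.

The closest results on slow cooling in smooth optimization are those of Grapiglia and Sachs [6] and of Aminifard and Grapiglia [7]. They imitate the Metropolis rule by a deterministic relaxation term in a line search and bound the time needed to reach a small gradient. For annealing on a finite set, Hajek [8] found the *smallest* constant $C$ for which $T_k=C/\ln(k+1)$ gives convergence to global minimizers. Here the goal is stationarity, and we find the *largest* admissible constant.

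Our contributions are the following. Throughout, $f$ is bounded below and the temperatures are deterministic and nonincreasing. The first three results use a safeguarded radius.

- If $g$ is $\mu$-Hölder with $0<\mu<1$ and
$$\sum_k\big(T_ke^{-\tau/T_k}\big)^{(1+\mu)/(1-\mu)}<\infty,\tag{1.5}$$
then $g_k\to0$ almost surely for every $v\in(1,\infty]$. The expected number of all indices with $\|g_k\|\ge\varepsilon$ is $O(\varepsilon^{-(1+\mu)/\mu}\ln(1/\varepsilon))$. Up to the logarithm, this is the order that monotone first-order methods need to reach the tolerance once [11].
- If $g$ is Lipschitz, it suffices that $T_k$ is eventually at most a positive problem-dependent constant. The corresponding bound is $O(\varepsilon^{-2})$.
- If $v=\infty$, $0<\mu<1$, $T_k\to0$ and $\limsup T_k\ln k>\tau(1+\mu)/(1-\mu)$, then convergence fails with positive probability for a coercive function of two variables with $\mu$-Hölder gradient. This settles logarithmic cooling, including the critical constant itself.
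- For $v<\infty$, the condition $\lim T_k<\tau/v$ suffices for every uniformly continuous gradient. The constant $\tau/v$ cannot be increased for any Hölder exponent $\mu<1$.

Supermartingale arguments for trust region methods are familiar from work on random models [9, 10]. Building a counterexample by prescribing iterates and interpolating is also an established idea [11, 12]. Here a single function must accommodate a random sequence of acceptances and rejections.

Section 2 states the algorithm, and Section 3 proves the convergence results. Section 4 gives the examples showing sharpness. Section 5 concludes.

## 2. The proposed method

Fix parameters

$$0<\tau<u<1,\quad 0<c<1,\quad 1<v\le\infty,\quad 0<\kappa_1\le\kappa_2,\quad 0<\theta_{\min}\le\theta_{\max}<\infty,$$

and a deterministic nonincreasing sequence $T_k>0$. Let $l_1,l_2,\dots$ be independent and uniform on $(e^{-v},e^{-1/v})$, which means $(0,1)$ when $v=\infty$.

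**Safeguarded ASMTR algorithm**

**Step 0.** Choose $x_1$, $\gamma_1\in[\kappa_1,\kappa_2]$ and $\theta_1\in[\theta_{\min},\theta_{\max}]$. Put $p_1=0$ and $k=1$.

**Step 1.** If $g_k=0$, stop.

**Step 2.** Solve (1.2) with $\Delta_k=2c^{p_k}\theta_k\|g_k\|$. This gives
$$s_k=-\alpha_kg_k,\qquad\alpha_k=\min\{1/\gamma_k,\ 2c^{p_k}\theta_k\}.$$

**Step 3.** If (1.4) holds, accept the step and put $x_{k+1}=x_k+s_k$. Otherwise put $x_{k+1}=x_k$.

**Step 4.** After a rejection, keep $\gamma_{k+1}=\gamma_k$ and $\theta_{k+1}=\theta_k$. After an acceptance, choose $\gamma_{k+1}\in[\kappa_1,\kappa_2]$ as any measurable function of the history, and let $\theta_{k+1}$ be the projection onto $[\theta_{\min},\theta_{\max}]$ of
$$\|s_k\|^2/|s_k^Ty_k|\in(0,\infty],\qquad y_k=g_{k+1}-g_k.\tag{2.1}$$

**Step 5.** Put $p_{k+1}=0$ if $r_k>u$, and $p_{k+1}=p_k+1$ otherwise. Increase $k$ by one and return to Step 1.

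If the algorithm stops, we continue $\{x_k\}$ as a constant sequence.

**Remark 2.1.** Both clipped weak secant formulas of [1] are admissible in Step 4. Keeping the old values after a rejection is a convention, needed because the displacement is then zero. Apart from this convention and the wider choice of $v$ and $T_k$, the only change to the iteration of [1] is the projection of (2.1). For an $H$-Lipschitz gradient, the lower bound is inactive if $\theta_{\min}\le1/H$. If $f$ is also strongly convex, the upper bound is inactive for large $\theta_{\max}$.

**Remark 2.2.** Since $\alpha_k\gamma_k\le1$,

$$\tfrac12\alpha_k\|g_k\|^2\le\mathrm{pred}_k\le\alpha_k\|g_k\|^2.\tag{2.2}$$

Let $\mathcal F_k=\sigma(l_1,\dots,l_{k-1})$. Then $r_k$ is $\mathcal F_k$-measurable. Since $\mathbb P(l_k<z)\le e^{1/v}z\le ez$ for $z>0$,

$$\mathbb P(s_k\text{ is accepted}\mid\mathcal F_k)\le e^{1+(r_k-\tau)/T_k}.\tag{2.3}$$

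Using $ze^{-z/T}\le T/e$, we obtain

$$\mathbb E[(f_{k+1}-f_k)_+\mid\mathcal F_k]\le w_k\alpha_k\|g_k\|^2,\qquad w_k:=T_ke^{-\tau/T_k}.\tag{2.4}$$

The sequence $\{w_k\}$ is nonincreasing.

## 3. Convergence analysis

The analysis uses two assumptions.

**Assumption (i).** All iterates and trial points lie in a fixed convex set $\Omega$ on which $f\ge f_{\rm low}>-\infty$. The choice $\Omega=\mathbb R^n$ is allowed.

**Assumption (ii).** Either $\mu\in(0,1]$ and $\|g(x)-g(y)\|\le H\|x-y\|^\mu$ on $\Omega$ for some $H>0$, or $\mu=0$, by which we mean that $g$ is uniformly continuous on $\Omega$.

Put

$$a_1=\min\{1/\kappa_2,2\theta_{\min}\},\qquad a_2=2\theta_{\max},\qquad\delta=(1-u)/4.$$

Let $\omega$ be the modulus of continuity of $g$ on $\Omega$. Because $\Omega$ is convex, $\omega$ is finite and $\omega(zs)\le(z+1)\omega(s)$ for $z,s>0$.

**Lemma 1.** *Under Assumptions (i) and (ii), there is a nondecreasing function $\Lambda:(0,\infty)\to(0,a_1/2]$ such that*

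$$\alpha_k\le\Lambda(\|g_k\|)\quad\Longrightarrow\quad r_k>u\ \text{ and }\ \|g_{k+1}\|\ge\tfrac12\|g_k\|.$$

*For $\mu>0$ we may, and do, take*

$$\Lambda(t)=\min\{a_1/2,\ (\delta/H)^{1/\mu}t^{(1-\mu)/\mu}\}.\tag{3.1}$$

*Proof.* We first arrange that $\omega(\Lambda(t)t)\le\delta t$. For $\mu>0$, (3.1) has this property. For $\mu=0$, take

$$\Lambda(t)=\tfrac12\sup\{\alpha\in(0,a_1]:\ \omega(\alpha t')\le\delta t'\text{ for all }t'\ge t\}.$$

The set is nonempty, because $\omega(\alpha t)\le\delta t/2$ implies $\omega(\alpha t')\le2(t'/t)\omega(\alpha t)\le\delta t'$ for $t'\ge t$. It is an interval with left endpoint $0$, and it grows with $t$.

Now let $t=\|g_k\|$ and $\alpha_k\le\Lambda(t)$. On the trial segment, $g$ differs from $g_k$ by at most $\delta t$. Hence

$$f_k-f(x_k+s_k)\ge(1-\delta)\alpha_kt^2>u\,\mathrm{pred}_k.$$

The step is accepted, and $\|g_{k+1}\|\ge(1-\delta)t$. □

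Divide the iterations into *rounds*, each consisting of a possibly empty string of rejections followed by one acceptance. Round $j$ begins at a stopping time $m_j\ge j$. The gradient norm is constant during the round, and we denote it by $t_j$. Call the round *regular* if $\alpha_{m_j}>\Lambda(t_j)$, and *short* otherwise.

**Lemma 2.** *Under Assumptions (i) and (ii), the following hold.*

*(a) Round $j$ has at most $N(t_j)$ iterations, where*
$$N(t)=2+\frac{\ln(a_2/\Lambda(t))}{\ln(1/c)}.$$

*(b) Every trial in a regular round $j$ has $\alpha_k>c\Lambda(t_j)$.*

*(c) A short round $j$ decreases $f$. It is followed by a regular round, and $t_{j+1}\ge t_j/2$.*

*Proof.* A rejected step has $r_k\le\tau<u$, so it increases $p_k$ by one. Within round $j$ we therefore have

$$\alpha_{m_j+i}\le a_2c^i,\qquad\alpha_{k+1}\ge c\alpha_k.\tag{3.2}$$

By Lemma 1, a step can be rejected only if $\alpha_k>\Lambda(t_j)$. This proves (a) and (b).

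A short round consists of one step with $r_k>u$, and $t_{j+1}\ge t_j/2$ by Lemma 1. The next round starts with $p=0$, so its first stepsize is at least $a_1>\Lambda(t_{j+1})$. □

The next lemma compares the expected rise and fall of $f$ in one round. Put

$$a_3=\frac{a_2}{1-c},\qquad\sigma=\frac{c\tau}{16},\qquad B=\frac{a_3}{\sigma}.$$

Choose $\bar T>0$ such that

$$\left(2+\frac{\ln\big(a_2e^{\tau/T}/(BT)\big)}{\ln(1/c)}\right)e^{1-\tau/(2T)}\le\frac12\qquad\text{for }0<T\le\bar T.\tag{3.3}$$

This is possible because the first factor is $O(1/T)$ as $T\to0$. Let $I_j$ be the indicator that round $j$ is regular.

**Lemma 3.** *Suppose that Assumptions (i) and (ii) hold and that $T_j\le\bar T$. Write $m=m_j$ and $t=t_j$. Then*

$$\mathbb E[f_{m_{j+1}}-f_m\mid\mathcal F_m]\le-\sigma\Lambda(t)t^2I_j+2a_3w_mt^2\,\mathbf 1\{\Lambda(t)<Bw_m\}.\tag{3.4}$$

*Proof.* A short round decreases $f$, so we may assume that the round is regular. Summing (2.4) over the round and using (3.2) gives

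$$\mathbb E[(f_{m_{j+1}}-f_m)_+\mid\mathcal F_m]\le a_3w_mt^2.\tag{3.5}$$

If $\Lambda(t)<Bw_m$, then $\sigma\Lambda(t)<a_3w_m$, and (3.4) follows from (3.5).

Suppose that $\Lambda(t)\ge Bw_m$. By (2.3) and Lemma 2(a), the conditional probability that the round ends with a ratio at most $\tau/2$ is bounded by $N(t)e^{1-\tau/(2T_m)}$. This is at most $1/2$ by (3.3).

On the complementary event, (2.2) and Lemma 2(b) show that $f$ falls by at least $c\tau\Lambda(t)t^2/4$. The expected fall is therefore at least $2\sigma\Lambda(t)t^2$. By (3.5), the expected rise is at most $\sigma\Lambda(t)t^2$. □

For $\mu=1$, define

$$T_*=\max\big\{T\in(0,\bar T]:\ BTe^{-\tau/T}\le\min\{a_1/2,\delta/H\}\big\}.$$

This number does not depend on $n$ or $v$. With the algorithm parameters fixed, $T_*\sim\tau/\ln H$ as $H\to\infty$.

**Theorem 1.** *Let Assumptions (i) and (ii) hold, and let $1<v\le\infty$. Suppose that either*

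*(a) $0\le\mu<1$ and (1.5) holds, or*

*(b) $\mu=1$ and $T_k\le T_*$ for all large $k$.*

*Then, almost surely, $\{f_k\}$ converges to a finite limit and*

$$\lim_{k\to\infty}\|g_k\|=0.$$

*Moreover, $Z_\varepsilon=\#\{k:\|g_k\|\ge\varepsilon\}$ has finite expectation for every $\varepsilon>0$. For a fixed problem, parameters and schedule, as $\varepsilon\to0$,*

$$\mathbb EZ_\varepsilon=\begin{cases}O\big(\varepsilon^{-(1+\mu)/\mu}\ln(1/\varepsilon)\big),&0<\mu<1,\\ O(\varepsilon^{-2}),&\mu=1.\end{cases}$$

*Proof.* We first bound the last term of (3.4). In case (a), $w_k\to0$ and hence $T_k\to0$. Recall that $w_m\le w_j$.

- If $0<\mu<1$ and $Bw_j\le a_1/2$, then $\Lambda(t)<Bw_m$ implies $t<(H/\delta)^{1/(1-\mu)}(Bw_j)^{\mu/(1-\mu)}$. The term is at most a constant times $w_j^{(1+\mu)/(1-\mu)}$.
- If $\mu=0$ and $Bw_j\le\Lambda(1)$, then $\Lambda(t)<Bw_m$ implies $t<1$. The term is at most $2a_3w_j$.
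- If $\mu=1$ and $T_j\le T_*$, the term vanishes.

Thus there are a deterministic index $j_0$ and a deterministic summable sequence $b_j\ge0$ such that, for $j\ge j_0$, Lemma 3 applies with its last term at most $b_j$. Set

$$X_j=f_{m_j}-f_{\rm low}+\sum_{i\ge j}b_i\ge0.$$

Then

$$\mathbb E[X_{j+1}\mid\mathcal F_{m_j}]\le X_j-\sigma\Lambda(t_j)t_j^2I_j\qquad(j\ge j_0).\tag{3.6}$$

After termination we count each further index as a round and read the last term as zero, so (3.6) remains valid.

An accepted step from gradient norm $t$ has length at most $t/\kappa_1$. It increases the gradient norm by at most $\omega(t/\kappa_1)$, and it increases $f$ by at most $(t/\kappa_1)\omega(t/\kappa_1)$. Hence $X_{j_0}$ is bounded by a deterministic constant. The nonnegative supermartingale $\{X_j\}$ converges almost surely, and so does $\{f_k\}$.

Summing (3.6) shows that the expected number of regular rounds $j\ge j_0$ with $t_j\ge\varepsilon/2$ is at most $4\,\mathbb EX_{j_0}/(\sigma\varepsilon^2\Lambda(\varepsilon/2))$. By Lemma 2(c), every round $j\ge j_0$ with $t_j\ge\varepsilon$ either is such a round or immediately precedes one. Lemma 2(a) now gives

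$$\mathbb EZ_\varepsilon\le N(\varepsilon)\left(j_0+\frac{8\,\mathbb EX_{j_0}}{\sigma\varepsilon^2\Lambda(\varepsilon/2)}\right)<\infty.$$

Taking $\varepsilon=1,1/2,1/3,\dots$ proves that $g_k\to0$ almost surely. The stated orders follow from (3.1). □

At lower temperatures, the upper safeguard can be removed.

**Theorem 2.** *Let Assumptions (i) and (ii) hold. Allow $\theta_{\max}=\infty$, provided that every $\theta_k$ is finite. Suppose that $\limsup T_k\ln k<\tau$, or that $v<\infty$ and $\lim T_k<\tau/v$. Then $g_k\to0$ almost surely.*

*Proof.* There is $\tau'>0$ such that, almost surely, all but finitely many accepted steps have $r_k>\tau'$. In the first case, choose $\tau'$ with $\limsup T_k\ln k<\tau-\tau'$, and apply (2.3) and the Borel–Cantelli lemma. In the second case, every accepted step has $r_k>\tau-vT_k$.

Each round is finite, because $\theta_k$ is finite and constant within it. Lemma 1 and Lemma 2(b), (c) do not use $\theta_{\max}$. Hence all sufficiently late rounds decrease $f$, and the regular ones decrease it by at least $\tau'c\Lambda(t_j)t_j^2/2$.

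Since $f\ge f_{\rm low}$, only finitely many regular rounds have $t_j\ge\varepsilon/2$. By Lemma 2(c), only finitely many rounds have $t_j\ge\varepsilon$. □

**Remark 3.1.** The proofs in [1] apply the Lipschitz bound at all trial points, so they implicitly use Assumption (i). They also need (2.1) to be finite. With this reading and the convention of Remark 2.1, Theorem 2 with $\theta_{\min}\le1/H$ and $\theta_{\max}=\infty$ contains [1, Theorem 1]. We have not used [1, Lemma 3], whose proof replaces the minimum in the predicted reduction bound by a maximum.

## 4. Examples and sharpness

The first example shows that Theorem 1 covers runs that never become monotone.

**Example 4.1.** Take $f(x)=3x^2/2$ on $\mathbb R$, $x_1\ne0$, $\kappa_1=\kappa_2=1$, $\theta_{\min}=\theta_{\max}=c=1/2$, $v=\infty$ and $T_k=2/\ln(k+1)$. Then $\alpha_k=2^{-p_k}$ and $r_k=(2-3\alpha_k)/(2-\alpha_k)$, and the iterates never vanish.

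The value $p_k=0$ recurs periodically. At these indices $r_k=-1$, and the steps are accepted independently with probabilities $(k+1)^{-(1+\tau)/2}$, whose sum diverges. Almost surely, infinitely many steps therefore multiply $f$ by four. Nevertheless, $g_k\to0$ by Theorem 1.

**Example 4.2.** Fix $0<\mu<1$. We construct a staircase in $\mathbb R^2$ on which many small descents give repeated opportunities for a larger ascent. The height gained is then partly spent on descents with large gradients.

*Normalization.* Choose an integer $q\ge1$ with

$$\bar\alpha:=2\theta_{\min}c^q\le\min\{c/\kappa_2,\theta_{\min}\}.$$

The objective will be $f=F/\bar\alpha$. Write $d=-\nabla F$ and $\lambda_k=\alpha_k/\bar\alpha$, so the trial point is $x_k+\lambda_kd(x_k)$. Whenever $\theta_k=\theta_{\min}$, regardless of $\gamma_k$,

$$\lambda_k\in[1/c,c^{-q}]\quad(p_k<q),\qquad\lambda_k=c^{p_k-q}\quad(p_k\ge q).\tag{4.1}$$

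By (2.2),

$$r_k=\chi_k\,\frac{F(x_k)-F(x_k+\lambda_kd(x_k))}{\lambda_k\|d(x_k)\|^2},\qquad1\le\chi_k\le2.\tag{4.2}$$

The construction uses a number $0<\rho\le(1-c)c^q/32$ and integers $2\le i_1<i_2<\cdots$, which will be chosen later. Constants implied by $\lesssim$, $\gtrsim$ and $\asymp$ depend only on $c,q,\mu,\rho$. We first prescribe $F$ and $d$ on a discrete set.

*The staircase.* Let $\mathbf e_j=(1,0)$ for even $j$ and $\mathbf e_j=(0,1)$ for odd $j$. Put

$$o_0=0,\qquad o_{j+1}=o_j+D_j\mathbf e_j,\qquad F(o_0)=0.$$

The edges $[o_j,o_{j+1}]$ are grouped into stages. With $i=i_\ell$, stage $\ell$ consists of, in order:

1. *downhill* edges of lengths $1,2^{-1},\dots,2^{-(i-1)}$;
2. $M_i=\lceil3\cdot4^i/(c\rho)\rceil$ *uphill* edges of length $2^{-i}$;
3. *downhill* edges of lengths $2^{-(i-1)},\dots,2^{-1}$.

Thus $D_j\le1$ and $1/2\le D_{j+1}/D_j\le2$. On a downhill edge set

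$$d(o_j)=D_j\mathbf e_j/c,\qquad F(o_{j+1})=F(o_j)-D_j^2/c,\qquad E_j=\{o_j\}.$$

On an uphill edge set $F(o_{j+1})=F(o_j)+\rho D_j^2$. Each stage loses less than $2/c$ and gains at least $3/c$. Hence $F(o_j)\to\infty$.

*The ladders.* Consider an uphill edge $j$, and write $D=D_j=2^{-i}$, $\mathbf e=\mathbf e_j$ and $\mathbf e'=\mathbf e_{j+1}$. Let $h=c^P$ be the largest integer power of $c$ not exceeding $(i^2D^{1-\mu})^{1/\mu}$, and put $J=\lfloor\rho/h\rfloor$. We take $i_1$ so large that $h\le\min\{c,\rho/4\}$ for all $i\ge i_1$. Then

$$(hD)^\mu\asymp i^2D,\qquad1\le P\lesssim i,\qquad J-1\asymp J\asymp i^{-2/\mu}2^{i(1-\mu)/\mu}.\tag{4.3}$$

The *ladder* $E_j=\{z_0,\dots,z_{2J}\}$ is defined by $z_0=o_j$ and

$$d(z_m)=\begin{cases}o_{j+1}-z_m,&m\text{ even},\\D\mathbf e',&m\text{ odd},\end{cases}$$

$$z_{m+1}=z_m+h\,d(z_m),\qquad F(z_{m+1})=F(z_m)-h\|d(z_m)\|^2.$$

We call $z_{2J}$ *terminal*.

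Write $z_m=o_j+D(\xi_m\mathbf e+\zeta_m\mathbf e')$. An even step maps $(\xi,\zeta)$ to $(\xi+h(1-\xi),(1-h)\zeta)$, and an odd step maps it to $(\xi,\zeta+h)$. Hence $0\le\xi_m,\zeta_m\le\rho$, and $\xi_m+\zeta_m$ increases by at least $h/2$ per step. It follows that

$$E_j\subset o_j+[0,\rho D]^2,\qquad\|z_m-z_{m'}\|\ge\tfrac13|m-m'|hD,\tag{4.4}$$

$$\|d(z_m)-D\mathbf e\|\le2\rho D\quad(m\text{ even}),\qquad\tfrac12D\le\|d(z_m)\|\le2D,\tag{4.5}$$

$$0\le F(o_j)-F(z_m)\le8\rho D^2.\tag{4.6}$$

The set $E=\bigcup_jE_j$ is locally finite, hence closed, and $F(x)\to\infty$ as $\|x\|\to\infty$ in $E$.

*The trials.* For nonterminal $x\in E$, put $\lambda(x)=c$ if $x$ begins a downhill edge, and $\lambda(x)=h$ if $x$ belongs to a ladder. We distinguish three kinds of trial points $x+\lambda d(x)$.

- A *planned descent* has $\lambda=\lambda(x)$. It reaches the next vertex or ladder point, and its ratio is at least $1$ by (4.2).
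- A *planned ascent* has $\lambda=1$ at an even ladder point. It reaches $o_{j+1}$, and its ratio lies in $[-72\rho,0)$ by (4.2), (4.5) and (4.6).
- A *stray trial* has $\lambda\in[\lambda(x)/c,c^{-q}]$, with $\lambda\notin(c,1/c)$ if $x$ is an even ladder point.

Every multiplier $\lambda\ge\lambda(x)$ allowed by (4.1) is of one of these kinds.

**Lemma 4.** *(a) For distinct $x,y\in E$,*
$$\|d(x)\|\lesssim\|x-y\|^\mu,\qquad|F(x)-F(y)|\lesssim\|x-y\|^{1+\mu}.$$

*(b) Every stray trial point $z=x+\lambda d(x)$ satisfies $\operatorname{dist}(z,E)\gtrsim\|z-x\|$.*

*Proof.* (a) Let $x=z_m$ and $y=z_{m'}$ lie in the same ladder. By (4.3)–(4.5),

$$\|d(x)\|\lesssim D\lesssim(hD)^\mu\lesssim\|x-y\|^\mu,$$

$$|F(x)-F(y)|\le4|m-m'|hD^2\lesssim D\|x-y\|\lesssim\|x-y\|^{1+\mu}.$$

Now let $x\in E_j$ and $y\in E_{j'}$ with $j<j'$, and put $S=D_j+\dots+D_{j'-1}$. Then $D_j\le S$ and $D_{j'}\le2S$, so

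$$\|x-y\|\ge S/\sqrt2-6\rho S\ge S/2.$$

Both $\|d(x)\|$ and $\|d(y)\|$ are $\lesssim\min\{1,S\}\le S^\mu$. Also,

$$|F(x)-F(y)|\lesssim D_j^2+\dots+D_{j'}^2\lesssim S\min\{1,S\}\le S^{1+\mu}.$$

(b) Let $x\in E_j$ and $D=D_j$. Use coordinates with origin $o_j$ and axes $\mathbf e=\mathbf e_j$ and $\mathbf e'=\mathbf e_{j+1}$.

We first treat the sets $E_{j'}$ with $j'\ne j$. By (4.4) and (4.5), $z$ lies within $4\rho c^{-q}D\le(1-c)D/8$ of a point $\hat z$ of one of the forms

$$(bD,0)\ \text{ with }|b-1|\ge1-c,\qquad\text{or}\qquad(0,bD)\ \text{ with }b\ge0.$$

The staircase is monotone in both coordinates, and adjacent edge lengths differ by a factor of at most two. Together with (4.4), this gives the following facts.

- For $j'<j$, points of $E_{j'}$ have second coordinate at most $-(1-2\rho)D_{j-1}\le-D/4$.
- For $j'>j$, they have first coordinate at least $D$.
- For $j'>j+1$, they have second coordinate at least $D/2$.
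- The set $E_{j+1}$ lies within $4\rho D$ of $(D,0)$.

Hence $\operatorname{dist}(\hat z,E\setminus E_j)\ge(1-c)D/4$. Since $\|z-x\|\lesssim D$, we obtain

$$\operatorname{dist}(z,E\setminus E_j)\ge(1-c)D/8\gtrsim\|z-x\|.$$

It remains to treat $E_j$. For a downhill edge, $E_j=\{x\}$ and there is nothing to prove. Otherwise let $x=z_m$ and $y=z_{m'}$. Put $\varphi(s)=(-1)^m(\mathbf e-\mathbf e')^Ts$.

If the ladder steps were exactly $hD\mathbf e$ and $hD\mathbf e'$ in alternation, $\varphi(y-x)$ would be $0$ or $hD$. Each actual step differs from the corresponding exact one by at most $2\rho hD$. By (4.4),

$$\varphi(y-x)\le hD+9\rho\|y-x\|.$$

On the other hand, $\varphi(z-x)\ge(1-\rho)\lambda D$ and $h\le c\lambda$. If $\|z-y\|\le\lambda D$, then $\|y-x\|\le3\lambda D$, and therefore

$$\sqrt2\,\|z-y\|\ge\varphi(z-y)\ge(1-c-28\rho)\lambda D\ge(1-c)\lambda D/8.$$

Thus in every case $\|z-y\|\gtrsim\lambda D\gtrsim\|z-x\|$. □

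We use two classical results about a nonempty closed set $E\subset\mathbb R^2$.

*Whitney–Glaeser theorem* [13]; see also [14]. Suppose that $F:E\to\mathbb R$ and $G:E\to\mathbb R^2$ satisfy, for some $M$ and all $x,y\in E$,

$$\|G(x)-G(y)\|\le M\|x-y\|^\mu,\qquad|F(y)-F(x)-G(x)^T(y-x)|\le M\|x-y\|^{1+\mu}.$$

Then $F$ has a $C^1$ extension to $\mathbb R^2$ whose gradient is globally $\mu$-Hölder and equals $G$ on $E$.

*Regularized distance* [15, Chapter VI, Theorem 2]. There is a function $\psi$, smooth outside $E$ and comparable to $\operatorname{dist}(\cdot,E)$, whose derivatives of each order $m$ are bounded by a constant times $\operatorname{dist}(\cdot,E)^{1-m}$.

**Lemma 5.** *For every $R>0$, $F$ extends to a coercive function on $\mathbb R^2$ with globally $\mu$-Hölder gradient and $\nabla F=-d$ on $E$, such that every stray trial has*

$$r_k\le\begin{cases}-RD^{\mu-1},&\text{on a downhill edge of length }D,\\-Ri_\ell^2,&\text{on a ladder of stage }\ell.\end{cases}\tag{4.7}$$

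*Proof.* By Lemma 4(a), the Whitney–Glaeser theorem applies with $G=-d$. Let $F_0$ be the resulting extension, and let $H_0$ be the Hölder constant of its gradient.

Put $W=\psi^{1+\mu}$. Both $W$ and $\nabla W$ vanish on $E$. Outside $E$,

$$\|\nabla W\|\lesssim\operatorname{dist}(\cdot,E)^\mu,\qquad\|\nabla^2W\|\lesssim\operatorname{dist}(\cdot,E)^{\mu-1}.$$

Thus $\nabla W$ is $\mu$-Hölder: use the second bound when $\|x-y\|\le\operatorname{dist}(x,E)/2$, and the first bound otherwise. Take $F=F_0+AW$ with $A$ large. For $x\in E$ and any $z$,

$$F(z)\ge F(x)-\|d(x)\|\,\|z-x\|-H_0\|z-x\|^{1+\mu}+AW(z).\tag{4.8}$$

If $x$ is a point of $E$ nearest to $z$, then for large $A$ this gives

$$F(z)\ge F(x)-(2/c)\|z-x\|+\|z-x\|^{1+\mu}.$$

Since $F$ tends to infinity along $E$, the extension is coercive.

For a stray trial point $z$, put $Q=\|z-x\|^\mu/\|d(x)\|$. Lemma 4(b) and (4.8) give a constant $c_0>0$, independent of $A$, such that

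$$\frac{F(z)-F(x)}{\lambda\|d(x)\|^2}\ge(c_0A-H_0)Q-1.$$

On a downhill edge, $Q\gtrsim D^{\mu-1}\ge1$. On a ladder, $Q\gtrsim(hD)^\mu/D\gtrsim i_\ell^2$. Taking $A$ large and using (4.2) proves (4.7). □

**Theorem 3.** *Let $0<\mu<1$ and $0<\eta<1$. Fix the parameters of Section 2, and take $\theta_1=\theta_{\min}$. Suppose that either*

*(a) $v=\infty$, $T_k\to0$ and $\displaystyle\limsup_{k\to\infty}T_k\ln k>\tau\frac{1+\mu}{1-\mu}$, or*

*(b) $v<\infty$ and $\displaystyle\lim_{k\to\infty}T_k>\tau/v$.*

*Then there is a coercive $f:\mathbb R^2\to\mathbb R$ with globally $\mu$-Hölder gradient such that, for every admissible rule for $\gamma_k$, the run from $x_1=0$ satisfies*

$$\mathbb P\Big(f_k\to+\infty\ \text{ and }\ \limsup_{k\to\infty}\|g_k\|>0\Big)\ge1-\eta.$$

*Proof.* Take $f=F/\bar\alpha$, with $F$ from Lemma 5. Say that the run is *on course* until it accepts a stray trial or reaches a terminal point.

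*The run while on course.* We claim that $x_k\in E$, $\theta_k=\theta_{\min}$ and $\lambda_k\ge\lambda(x_k)$. This holds initially.

By construction, every planned step from $x$ to $x'$ has $d(x)^Td(x')\le0$ and $\alpha_k\le\bar\alpha$. Hence $s_k^Ty_k\ge\alpha_k\|g_k\|^2$, so the quotient (2.1) is at most $\alpha_k\le\theta_{\min}$. Thus $\theta_{k+1}=\theta_{\min}$.

After a planned descent $p_{k+1}=0$, and after an accepted planned ascent $p_{k+1}=q+1$. In both cases $\lambda_{k+1}\ge c\ge\lambda(x')$. Each rejection increases $p$ by one. By (4.1), the value $\lambda(x')$ cannot be skipped, and that trial is always accepted. This proves the claim.

The run leaves a downhill vertex within $q+2$ iterations and a ladder point within $q+P+1$ iterations. By (4.3), the number of iterations in a stage with $i=i_\ell$ is at most

$$2i(q+2)+2JM_i(q+P+1)\lesssim i^{-1}2^{i(1+\mu)/\mu}.$$

If $i_1$ is large, summing these bounds shows that all on-course iterations of stage $\ell$ have index at most $K_{i_\ell}$, where

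$$K_i=\lceil2^{i(1+\mu)/\mu}\rceil.$$

If the run stays on course forever, it visits every $o_j$ in order. Then $f_k\to\infty$, and $\|g_k\|=1/(c\bar\alpha)$ at the beginning of every stage. It remains to bound the probability of leaving the course.

*Case (a).* Choose $C$ with $\tau(1+\mu)/(1-\mu)<C<\limsup T_k\ln k$. Then choose $\rho$ so small that

$$\vartheta:=\frac{1-\mu}{\mu}-\frac{1+\mu}{\mu}\cdot\frac{\tau+72\rho}{C}>0.$$

Since $T_k$ is nonincreasing and $\ln K_{i+1}/\ln K_i\to1$, infinitely many $i$ satisfy $T_{K_i}\ge C/\ln K_i$. Choose the $i_\ell$ among these, and so large that $T_{i_\ell}\le T_1/(\ell+1)$. Stage $\ell$ has at least $i_\ell$ edges. Consequently, while the run is on course,

$$C/\ln K_{i_\ell}\le T_k\le T_1/\ell\qquad\text{during stage }\ell.\tag{4.9}$$

In a stage with $i=i_\ell$, each planned ascent is therefore accepted with conditional probability at least

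$$\pi_i=K_i^{-(\tau+72\rho)/C}.$$

The points $z_2,z_4,\dots,z_{2J-2}$ are entered with $p=0$, so at each of them the planned ascent is tried before the planned descent. Reaching the terminal point requires all these $J-1$ ascents to be rejected. The probability of leaving the course at a terminal point is thus at most

$$\sum_{i\ge i_1}M_i\exp\big(-(J-1)\pi_i\big),\tag{4.10}$$

where $J$ depends on $i$. By (4.3), $(J-1)\pi_i\gtrsim i^{-2/\mu}2^{\vartheta i}$, while $M_i\lesssim4^i$. Hence (4.10) is at most $\eta/2$ if $i_1$ is large.

In each stage, a given downhill length $2^{-m}$ occurs at most twice, with at most $q+1$ stray trials each time. By (4.7) and (4.9), the probability of leaving the course through a stray trial is at most

$$\sum_{i\ge1}K_i\exp\Big(-\frac{Ri^2}{T_1}\Big)+2(q+1)\sum_{\ell\ge1}\sum_{m\ge0}\exp\Big(-\frac{R\,\ell\,2^{m(1-\mu)}}{T_1}\Big).$$

Both series converge for every $R>0$ and tend to zero as $R\to\infty$. Choose $R$ so that this bound is at most $\eta/2$.

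*Case (b).* Let $T_\infty=\lim T_k$, and choose $\rho$ with $\tau+72\rho<vT_\infty$. Every planned ascent is accepted with conditional probability at least

$$\pi=\mathbb P\big(l_1<e^{-(\tau+72\rho)/T_\infty}\big)>0.$$

Take $i_\ell=i_1+\ell-1$. With $\pi_i=\pi$, the sum (4.10) is at most $\eta$ for large $i_1$, by (4.3). Finally take $R=vT_1$. Every stray trial then has $r_k\le-vT_1$, so it is rejected by (1.4). □

**Corollary 1.** *Let $0<\mu<1$, $v=\infty$ and $T_k=C/\ln(k+1)$ with $C>0$. Fix the other parameters and the rule for $\gamma_k$. The safeguarded ASMTR algorithm satisfies $g_k\to0$ almost surely, for every lower bounded objective with globally $\mu$-Hölder gradient and every initialization, if and only if*

$$C\le\tau\,\frac{1+\mu}{1-\mu}.$$

*Proof.* Necessity follows from Theorem 3(a). For sufficiency, put $b=(1+\mu)/(1-\mu)>1$. If $C\le\tau b$, then

$$w_k^b\le\frac{C^b}{(k+1)\ln^b(k+1)}.$$

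This is summable, so Theorem 1 applies. □

## 5. Conclusions

With a safeguarded radius, global convergence of the ASMTR algorithm does not require the method to become monotone. For the untruncated Metropolis test and lower bounded objectives with $\mu$-Hölder gradient, $0<\mu<1$, the largest admissible logarithmic cooling constant is exactly $\tau(1+\mu)/(1-\mu)$. For a Lipschitz gradient, a sufficiently small constant temperature is admissible. For the truncated test and $\mu<1$, the critical limiting temperature is $\tau/v$.

We have not shown that (1.5) is necessary for every schedule with $\limsup T_k\ln k=\tau(1+\mu)/(1-\mu)$, or that $T_*$ is optimal. The results concern stationarity and do not address the conditional superlinear convergence statement in [1].

## References

1. Y. Yang, H. Wang, H. Wei, Z. Gao, M. Cao, An adaptive simple model trust region algorithm based on new weak secant equations, *AIMS Math.*, **9** (2024), 8497–8515.
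2. Q. Zhou, W. Sun, H. Zhang, A new simple model trust-region method with generalized Barzilai-Borwein parameter for large-scale optimization, *Sci. China Math.*, **59** (2016), 2265–2280.
3. S. Rezaee, S. Babaie-Kafaki, An adaptive nonmonotone trust region algorithm, *Optim. Methods Softw.*, **34** (2019), 264–277.
4. X. Li, W. Dong, Z. Peng, A new nonmonotone trust region Barzilai-Borwein method for unconstrained optimization problems, *Acta Math. Appl. Sin. Engl. Ser.*, **37** (2021), 166–175.
5. S. Babaie-Kafaki, S. Rezaee, A randomized nonmonotone adaptive trust region method based on the simulated annealing strategy for unconstrained optimization, *Int. J. Intell. Comput. Cybern.*, 2019. https://doi.org/10.1108/IJICC-12-2018-0178
6. G. N. Grapiglia, E. W. Sachs, A generalized worst-case complexity analysis for non-monotone line searches, *Numer. Algorithms*, **87** (2021), 779–796.
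7. Z. Aminifard, G. N. Grapiglia, A non-monotone line-search method for minimizing functions with spurious local minima, arXiv:2502.19319, 2025.
8. B. Hajek, Cooling schedules for optimal annealing, *Math. Oper. Res.*, **13** (1988), 311–329.
9. A. S. Bandeira, K. Scheinberg, L. N. Vicente, Convergence of trust-region methods based on probabilistic models, *SIAM J. Optim.*, **24** (2014), 1238–1264.
10. R. Chen, M. Menickelly, K. Scheinberg, Stochastic optimization using a trust-region method and random models, *Math. Program.*, **169** (2018), 447–487.
11. C. Cartis, N. I. M. Gould, Ph. L. Toint, Worst-case evaluation complexity of regularization methods for smooth unconstrained optimization using Hölder continuous gradients, *Optim. Methods Softw.*, **32** (2017), 1273–1298.
12. Y. Yuan, An example of non-convergence of trust region algorithms, In: *Advances in nonlinear programming*, Kluwer, 1998, 205–215.
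13. G. Glaeser, Étude de quelques algèbres tayloriennes, *J. Analyse Math.*, **6** (1958), 1–124.
14. D. Azagra, C. Mudarra, $C^{1,\omega}$ extension formulas for 1-jets on Hilbert spaces, *Adv. Math.*, **389** (2021), 107928.
15. E. M. Stein, *Singular integrals and differentiability properties of functions*, Princeton University Press, 1970.
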